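# The conditioning of arbitrary companion ℓ-ifications of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A companion form turns every $n\times n$ matrix polynomial $P(\lambda)=\sum A_i\lambda^i$ of degree $d=k\ell$, $k\ge2$, into a $kn\times kn$ $\ell$-ification whose coefficients are assembled, in a fixed pattern, from the blocks $0$, $\pm I_n$ and $\pm A_i$. Pérez proved that, if $\max\{\|A_i\|_2\}=1$, block Kronecker companion forms increase the normwise condition number of a simple, finite, nonzero eigenvalue by a factor at most polynomial in $d$. We ask what happens for all the other companion forms. Under the same scaling, we show that the factor is always bounded above and below independently of $n$, of $P(\lambda)$ and of the eigenvalue. It need not be polynomial: for fixed $\ell$, its worst value is $(k\min\{n,k\})^{(1/2+o(1))k}$. Even a Fiedler pencil with repetition can lose an exponential factor on $1+\lambda+\cdots+\lambda^d$. Finally, we characterize the families of companion forms for which multiplying $P(\lambda)$ by a suitable constant restores a polynomial bound. This property depends only on the positions and signs of the identity blocks and on a determinant, and it can be tested on the scalar multiples of $\lambda^d\pm1$.

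## 1. Introduction

Polynomial eigenvalue problems are usually solved through a companion form, and there are many to choose from. In this paper, we determine how much this choice can affect the conditioning of the eigenvalues.

Consider a matrix polynomial of grade $d$,
$$P(\lambda)=\sum_{i=0}^dA_i\lambda^i,\qquad A_0,\dots,A_d\in\mathbb C^{n\times n}.\tag{1.1}$$
It has *degree* $d$ if $A_d\ne0$, and it is *regular* if $\det P(\lambda)\not\equiv0$. Let $\lambda_0$ be a simple finite eigenvalue of a regular $P(\lambda)$, with right and left eigenvectors $x$ and $y$. The residue of $P(\lambda)^{-1}$ at $\lambda_0$ is $xy^*/(y^*P'(\lambda_0)x)$, and we denote its norm by
$$\operatorname{res}_P(\lambda_0):=\frac{\|x\|_2\|y\|_2}{|y^*P'(\lambda_0)x|}.$$
If $\lambda_0\neq0$, its *coefficientwise* and *normwise condition numbers* [14] are
$$\mathrm{coeff\,cond}_P(\lambda_0)=\Big(\sum_{i=0}^d|\lambda_0|^i\|A_i\|_2\Big)\frac{\operatorname{res}_P(\lambda_0)}{|\lambda_0|},$$
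$$\mathrm{norm\,cond}_P(\lambda_0)=\|[A_0\ \cdots\ A_d]\|_2\Big(\sum_{i=0}^d|\lambda_0|^i\Big)\frac{\operatorname{res}_P(\lambda_0)}{|\lambda_0|}.$$
Both are unchanged when $(P,\lambda_0)$ is replaced by $(\operatorname{rev}P,1/\lambda_0)$, where $\operatorname{rev}P(\lambda)=\lambda^dP(1/\lambda)$.

An *$\ell$-ification* of $P(\lambda)$ is a matrix polynomial $\mathcal L(\lambda)=\sum_{j=0}^\ell\mathcal L_j\lambda^j$ that is unimodularly equivalent to $P(\lambda)\oplus I$. It is *strong* if the reversals are related in the same way [5]. We assume throughout that
$$d=k\ell,\qquad k\ge2.$$
Counting eigenvalues shows that a strong $\ell$-ification of a regular $P(\lambda)$ has size $kn$. A *companion form* is a fixed pattern of blocks $0$, $\pm I_n$, $\pm A_i$ that produces an $\ell$-ification $\mathcal L_P(\lambda)$ of this size for every $n$ and every $P(\lambda)$; see Definition 2.1. We study the ratio
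$$\rho_{\mathcal L}(P,\lambda_0):=\frac{\mathrm{coeff\,cond}_{\mathcal L_P}(\lambda_0)}{\mathrm{norm\,cond}_P(\lambda_0)},\tag{1.2}$$
which measures the accuracy that may be lost by applying a backward stable method to $\mathcal L_P(\lambda)$.

Such ratios have been analyzed one family at a time. There are results for the Frobenius forms [8], a block-tridiagonal pencil [2], and Fiedler pencils [4]. Backward errors have been bounded for block Kronecker pencils [6] and, recently, for collections of scaled Frobenius pencils [12]. The closest work to ours is that of Pérez [11], who proved that, if $\max_i\|A_i\|_2=1$, every block Kronecker companion form with parameters $\epsilon+\eta+1=k$ satisfies
$$\rho_{\mathcal L}(P,\lambda_0)\le16d^3(\epsilon+1)^{3/2}(\eta+1)^{3/2}.\tag{1.3}$$
He also showed that all these forms are about equally well conditioned. Companion forms are defined in general in [11], but the proofs there use the block Kronecker structure. This suggests a question that, to our knowledge, has not been considered: *are all companion forms equally well conditioned?*

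Our answer has three parts. First, if $\max_i\|A_i\|_2=1$, then every companion form satisfies
$$\frac1{d\sqrt{d+1}}\le\rho_{\mathcal L}(P,\lambda_0)\le2k\Big((\ell+1)\sqrt{k\min\{n,k\}}\Big)^{k-1}.\tag{1.4}$$
For fixed $d$, the answer is therefore yes, uniformly in $n$. Bounds independent of $n$ hold even if the blocks are arbitrary polynomials in the $A_i$.

Second, the growth in (1.4) does occur. For fixed $\ell$ and $k\to\infty$, the supremum of (1.2) over all companion forms and all $n\times n$ polynomials scaled in this way is
$$\big(k\min\{n,k\}\big)^{(1/2+o(1))k}.\tag{1.5}$$
For linearizations, the worst loss is thus $d^{(1/2+o(1))d}$ on scalar polynomials and $d^{(1+o(1))d}$ when $n\ge d$. Exponential losses already appear among the Fiedler pencils with repetition [15], whose numerical analysis was proposed in [3].

Third, we characterize the families of companion forms for which some other value of $\max_i\|A_i\|_2$ gives a bound polynomial in $d$. If they admit such a bound on the scalar polynomials $t(\lambda^d\pm1)$, with $t$ ranging over a circle, then, suitably scaled, they admit one on all matrix polynomials. The three parts are Theorems 4.1, 5.3 and 6.1.

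No explicit description of a general companion form is available, so we work with a triangular form shared by all of them. For a fixed value of $\lambda$, its existence is essentially contained in the theory of free loci of Klep and Volčič [10], and the trace argument we use is a standard tool in simultaneous triangularization [13]. For $n=1$, the order (1.5) is that of the largest inverses of $\pm1$ matrices, found by Alon and Vu [1]. Their result suggested ours, although our construction is different and covers all $n$.

Section 2 establishes the triangular form, and Section 3 derives eigenvector formulas and estimates from it. We prove (1.4) in Section 4 and (1.5) in Section 5. Section 6 is devoted to scaling.

We write $X^\dagger$ for the pseudoinverse, $\operatorname{adj}X$ for the adjugate, and $S_p:=\sum_{i=0}^p|\lambda_0|^i$. With this notation,
$$\rho_{\mathcal L}(P,\lambda_0)=\frac{\sum_{j=0}^\ell|\lambda_0|^j\|\mathcal L_j\|_2}{\|[A_0\ \cdots\ A_d]\|_2\,S_d}\cdot\frac{\operatorname{res}_{\mathcal L_P}(\lambda_0)}{\operatorname{res}_P(\lambda_0)}.\tag{1.6}$$
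We will often use that a $k\times k$ block matrix $X$ whose $n\times n$ blocks have largest 2-norm $a$ satisfies $a\le\|X\|_2\le ka$ and $\|X\|_F\le k\sqrt n\,a$.

## 2. Companion forms and their triangular structure

It is convenient to separate the identity blocks of a companion form from those that contain the coefficients of $P(\lambda)$.

**Definition 2.1 (Templates and companion forms).** A *template of size $k$* is a rule
$$\mathcal L_P(\lambda)=K(\lambda)\otimes I_n+\sum_{i=0}^dC_i(\lambda)\otimes A_i,\qquad K,C_0,\dots,C_d\in\mathbb C[\lambda]^{k\times k},\tag{2.1}$$
where $K$ and the $C_i$ do not depend on $n$ or $P$. We call $K(\lambda)$ its *skeleton*. A *companion form* is a template of size $k=d/\ell$ and grade $\ell$ such that

- each block of each coefficient $\mathcal L_j$ is $0$, $\pm I_n$ or $\pm A_i$ for some $i$, and
- $\mathcal L_P(\lambda)$ is an $\ell$-ification of $P(\lambda)$ for every $n$ and every regular $P(\lambda)$ of degree $d$.

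This is the notion in [11], with the size fixed and with the signs that appear in the examples there made explicit. Remark 4.3 explains why the size matters.

Theorem 2.2 shows that a template that preserves eigenvalues can be triangularized by transformations that do not depend on $P(\lambda)$.

**Theorem 2.2.** *For a template (2.1) of any size $k$ and any grade, the following are equivalent.*

(i) *For every $n$ and every regular $P(\lambda)$ of degree $d$, $\det\mathcal L_P(\lambda)$ is a nonzero scalar multiple of $\det P(\lambda)$.*

(ii) *There is $c\ne0$ such that $\det\mathcal L_P(\lambda)=c^n\det P(\lambda)$ for every $n$ and every $P(\lambda)$ of grade $d$.*

(iii) *There are unimodular $U,V\in\mathbb C[\lambda]^{k\times k}$ and an index $m$ such that $UKV$ and all $UC_iV$ are upper triangular, with diagonal parts $I_k-e_me_m^T$ and $\lambda^ie_me_m^T$, respectively.*

*In this case, $\mathcal L_P(\lambda)$ is unimodularly equivalent to $P(\lambda)\oplus I$ for every $P(\lambda)$.*

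*Proof.* (i)$\Rightarrow$(ii). Fix $n\ge2$ and regard the entries of the $A_i$ as variables. Let $\Omega$ be the set of regular polynomials of degree $d$. Its complement is contained in $\{A_d=0\}\cup\{\det A_0=\det A_d=0\}$, which has codimension at least two.

Let $f_0$ and $f_1$ be the coefficients of $\lambda^0$ and $\lambda^{nd}$ in $\det\mathcal L_P$. By (i), $f_0\det A_d=f_1\det A_0$ on $\Omega$, and hence identically. Since $\det A_0$ and $\det A_d$ are coprime, $c_n:=f_0/\det A_0$ is a polynomial. The identity $\det\mathcal L_P=c_n\det P$ holds on a dense set, so it holds everywhere. By (i), $c_n$ has no zeros in $\Omega$. A nonconstant polynomial vanishes on a hypersurface, so $c_n$ is a nonzero constant.

For scalar $p(\lambda)$, the choice $P=pI_n$ gives $(\det\mathcal L_p)^n=c_np^n$. For $n=2$, this polynomial identity implies $\det\mathcal L_p=cp$ for a fixed square root $c$ of $c_2$. Then $c_n=c^n$ for all $n$.

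(ii)$\Rightarrow$(iii). Taking $P=1$ gives $\det(K+C_0)=c$, so $K+C_0$ is unimodular. Put $H_i=(K+C_0)^{-1}C_i$. Applying (ii) to $P=I_n+t\sum_i\lambda^iX_i$, we get
$$\det\Big(I+t\sum_iH_i\otimes X_i\Big)=\det\Big(I+t\sum_i\lambda^iX_i\Big)$$
for all $t$ and all $X_i$. Hence the $p$th powers of $\sum_iH_i\otimes X_i$ and $\sum_i\lambda^iX_i$ have the same trace for every $p\ge1$. Given indices $i_1,\dots,i_p$, choose $n=p$ and $X_i=\sum_{j:\,i_j=i}e_je_{j+1}^T$, with subscripts modulo $p$. After division by $p$, the equality of traces reads
$$\operatorname{tr}(H_{i_1}\cdots H_{i_p})=\lambda^{i_1+\cdots+i_p}.\tag{2.2}$$

Let $\mathbb F=\mathbb C(\lambda)$, and let $\mathcal A$ be the $\mathbb F$-algebra spanned by the nonempty products of the $H_i$. By (2.2), the trace is multiplicative on $\mathcal A$, so its kernel $\mathcal N$ is an ideal. All powers of an element of $\mathcal N$ have trace zero, so $\mathcal N$ consists of nilpotent matrices. An algebra of nilpotent matrices can be made strictly triangular [13], and thus $\mathcal N^k=0$.

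The subspaces $\mathbb F^k\supseteq\mathcal N\mathbb F^k\supseteq\cdots\supseteq\mathcal N^k\mathbb F^k=0$ are invariant under the $H_i$. Both $H_0^2-H_0$ and $H_i-\lambda^iH_0$ belong to $\mathcal N$. On each successive quotient, therefore, $H_0$ acts as a projection and $H_i$ acts as $\lambda^iH_0$. Diagonalizing these projections, we obtain a nonsingular $\widetilde V$ over $\mathbb F$ such that each $\widetilde V^{-1}H_i\widetilde V$ is upper triangular with diagonal part $\lambda^iD$, where $D$ has entries 0 and 1. Since $\operatorname{tr}H_0=1$, we have $D=e_me_m^T$ for some $m$.

After clearing denominators, the Hermite form gives $\widetilde V=VR$, with $V$ unimodular and $R$ upper triangular. The matrices $V^{-1}H_iV$ are still upper triangular, with the same diagonals. Now (iii) holds with $U=V^{-1}(K+C_0)^{-1}$.

(iii)$\Rightarrow$(i). The matrix $(U\otimes I_n)\mathcal L_P(V\otimes I_n)$ is block upper triangular, with diagonal blocks $I_n,\dots,I_n,P,I_n,\dots,I_n$. Block column operations with the first $m-1$ pivots and block row operations with the last $k-m$ pivots remove all off-diagonal blocks. This proves (i) and the last assertion. $\square$

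We record the consequences for companion forms that will be needed later.

**Corollary 2.3.** *Let $\mathcal L$ be a companion form. Then the following hold.*

(a) *The rule $\operatorname{rev}P\mapsto\operatorname{rev}\mathcal L_P$ is a companion form with skeleton $\operatorname{rev}K$ and the same constant $c$. In particular, $\mathcal L_P$ is always a strong $\ell$-ification.*

(b) *$K(\lambda)$ and $\operatorname{rev}K(\lambda)$ have rank $k-1$ at every $\lambda\in\mathbb C$.*

(c) *$|c|\ge1$, and both $\mathcal L_0$ and $\mathcal L_\ell$ have a block $\pm I_n$.*

*Proof.* Since $k\ell=d$, condition (ii) gives $\det\operatorname{rev}\mathcal L_P=c^n\det\operatorname{rev}P$, so Theorem 2.2 yields (a). Part (b) follows from (iii). Finally, $c=\det(K+C_0)$ is a nonzero integer, and $K(0)$ and $\operatorname{rev}K(0)$ are nonzero because $k\geq2$. $\square$

## 3. Eigenvector formulas and residue estimates

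In this section, $\mathcal L$ is any template of size $k\ge2$ that satisfies the conditions of Theorem 2.2. No relation between its size and its grade is needed.

### 3.1. Eigenvector formulas

We have no control over the norms of $U(\lambda)$ and $V(\lambda)$. However, they can be made unitary at any one point.

**Lemma 3.1.** *Given $\lambda_0\in\mathbb C$, there are unimodular $U,V$, with $U(\lambda_0)$ and $V(\lambda_0)$ unitary, and constants $g_1,\dots,g_k$ with $|g_1\cdots g_k|=|c|$, such that, for every $P(\lambda)$,*
$$T(\lambda):=(U(\lambda)\otimes I_n)\,\mathcal L_P(\lambda)\,(V(\lambda)\otimes I_n)$$
*is block upper triangular, with $T_{jj}=g_jI_n$ for $j\ne m$ and $T_{mm}=g_mP$.*

*If $\lambda_0$ is a simple eigenvalue of $P(\lambda)$, with unit right and left eigenvectors $x$ and $y$, then $T(\lambda_0)$ has right and left null vectors with block entries*
$$z=(z_1,\dots,z_{m-1},x,0,\dots,0),\qquad w=(0,\dots,0,y,w_{m+1},\dots,w_k),\tag{3.1}$$
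*and*
$$\frac{\operatorname{res}_{\mathcal L_P}(\lambda_0)}{\operatorname{res}_P(\lambda_0)}=\frac{\|z\|_2\|w\|_2}{|g_m|}.\tag{3.2}$$

*Proof.* Take $U,V$ from Theorem 2.2, and QR factorizations $U(\lambda_0)^{-1}=Q_1R_1$ and $V(\lambda_0)=Q_2R_2$. Replace $U$ by $R_1U$ and $V$ by $VR_2^{-1}$. This preserves the triangular form and multiplies the diagonal blocks by nonzero constants $g_j$. Taking determinants at $\lambda_0$ for $P=1$ gives $|g_1\cdots g_k|=|c|$.

The vectors (3.1) are obtained by substitution. The vectors $\widetilde z=(V(\lambda_0)\otimes I_n)z$ and $\widetilde w=(U(\lambda_0)^*\otimes I_n)w$ are eigenvectors of $\mathcal L_P$ with the same norms as $z$ and $w$. By the product rule and the triangularity of $T'$,
$$\widetilde w^*\mathcal L_P'(\lambda_0)\widetilde z=w^*T'(\lambda_0)z=g_m\,y^*P'(\lambda_0)x,$$
which proves (3.2). $\square$

### 3.2. Residue estimates

The next lemma controls the growth of the vectors (3.1) during substitution.

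**Lemma 3.2.** *Let $F$ be a $p\times(p+1)$ block matrix with $F_{ij}=0$ for $i>j$ and $F_{jj}=f_jI_n$, where $f_j\neq0$. Let $F_j$ be its $j$th block row. If $Fz=0$, then*
$$\|z\|_2\le\|z_{p+1}\|_2\prod_{j=1}^p\frac{\|F_j\|_2}{|f_j|}.$$

*Proof.* Write $F_j=[\,0\ \ f_jI_n\ \ X\,]$, so that $\|F_j\|_2^2=|f_j|^2+\|X\|_2^2$. Since $z_j=-f_j^{-1}X(z_{j+1},\dots,z_{p+1})$, we have
$$\|(z_j,\dots,z_{p+1})\|_2^2\le\frac{\|F_j\|_2^2}{|f_j|^2}\,\|(z_{j+1},\dots,z_{p+1})\|_2^2.$$
The result follows by iteration. $\square$

For $n=1$, part (a) of Theorem 3.3 is a consequence of Cramer's rule. The point is that the exponent remains $k-1$ for every $n$.

**Theorem 3.3.** *Let $\lambda_0$ be a simple finite eigenvalue of a regular $P(\lambda)$. Put*
$$\varrho=\frac{\operatorname{res}_{\mathcal L_P}(\lambda_0)}{\operatorname{res}_P(\lambda_0)},\qquad E=\sum_{i=0}^dC_i(\lambda_0)\otimes A_i.$$
*Then the following hold.*

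(a) $\displaystyle\varrho\le\frac1{|c|}\min\Big\{\|\mathcal L_P(\lambda_0)\|_2,\ \frac{\|\mathcal L_P(\lambda_0)\|_F}{\sqrt{k-1}}\Big\}^{k-1}$.

(b) $\displaystyle\varrho\le\frac{\|\operatorname{adj}K(\lambda_0)\|_2}{|c|}\big(1+\|K(\lambda_0)^\dagger\|_2\|E\|_2\big)^{k-1}$.

(c) $\displaystyle\Big|\sum_i\theta_i\lambda_0^i\Big|\le\varrho\,\Big\|\sum_i\theta_iC_i(\lambda_0)\Big\|_2$ *for all $\theta_0,\dots,\theta_d\in\mathbb C$.*

*Proof.* We use the notation of Lemma 3.1. Let $F$ be the submatrix of $T(\lambda_0)$ in block rows $1,\dots,m-1$ and block columns $1,\dots,m$. Let $G$ be the submatrix in block rows $m,\dots,k$ and block columns $m+1,\dots,k$. Lemma 3.2 applies to $F$ and $(z_1,\dots,z_{m-1},x)$. After reversing the order of the blocks, it also applies to $G^*$ and $(y,w_{m+1},\dots,w_k)$. If $m=1$ or $m=k$, the corresponding estimates below are trivial.

(a) Let $\mu_j$, $j\ne m$, be the norms of the block rows of $F$ and the block columns of $G$. Lemma 3.2 and (3.2) give
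$$\varrho\le\frac1{|g_m|}\prod_{j\ne m}\frac{\mu_j}{|g_j|}=\frac1{|c|}\prod_{j\ne m}\mu_j.$$
Each $\mu_j$ is at most $\|T(\lambda_0)\|_2=\|\mathcal L_P(\lambda_0)\|_2$. Since $F$ and $G$ do not overlap, we also have $\sum_{j\neq m}\mu_j^2\le\|\mathcal L_P(\lambda_0)\|_F^2$. The arithmetic–geometric mean inequality completes the proof of (a).

(b) Put $\widetilde K=U(\lambda_0)K(\lambda_0)V(\lambda_0)$ and $\kappa=\|\widetilde K^\dagger\|_2=\|K(\lambda_0)^\dagger\|_2$. The matrix $\widetilde K$ is upper triangular of rank $k-1$. Let $z^\circ$ and $w^\circ$ be its right and left null vectors with $m$th entry 1.

Write $F=F^\circ\otimes I_n+\Delta$, where $F^\circ$ is the leading $(m-1)\times m$ submatrix of $\widetilde K$ and $\|\Delta\|_2\le\|E\|_2$. The matrix $(F^\circ)^*F^\circ$ is a principal submatrix of $\widetilde K^*\widetilde K$. By interlacing, its second smallest eigenvalue is at least $\kappa^{-2}$. Hence $F^\circ=RQ$, where $Q$ has orthonormal rows, $R$ is upper triangular, and $\|R^{-1}\|_2\le\kappa$.

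Apply Lemma 3.2 to $(R^{-1}\otimes I_n)F$. Its diagonal blocks are $(g_j/R_{jj})I_n$, and its block rows have norm at most $1+\kappa\|E\|_2$. Therefore
$$\|z\|_2\le(1+\kappa\|E\|_2)^{m-1}\frac{|\det R|}{|g_1\cdots g_{m-1}|}.$$
By the Cauchy–Binet formula and Cramer's rule,
$$|\det R|^2=\det\big(F^\circ(F^\circ)^*\big)=|g_1\cdots g_{m-1}|^2\|z^\circ\|_2^2.$$
Thus $\|z\|_2\le(1+\kappa\|E\|_2)^{m-1}\|z^\circ\|_2$. The same argument for $G^*$ gives $\|w\|_2\le(1+\kappa\|E\|_2)^{k-m}\|w^\circ\|_2$.

Finally, $\operatorname{adj}\widetilde K$ is a multiple of $z^\circ(w^\circ)^*$, and its $(m,m)$ entry is $\prod_{j\ne m}g_j$. So $\|z^\circ\|_2\|w^\circ\|_2/|g_m|=\|\operatorname{adj}K(\lambda_0)\|_2/|c|$, and (b) follows from (3.2).

(c) The matrix $N=U(\lambda_0)\big(\sum_i\theta_iC_i(\lambda_0)\big)V(\lambda_0)$ is upper triangular, with $N_{mm}=g_m\sum_i\theta_i\lambda_0^i$. By (3.1), $w^*(N\otimes yx^*)z=N_{mm}$. Hence $|N_{mm}|\le\|N\|_2\|z\|_2\|w\|_2$, which is (c). $\square$

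## 4. The conditioning of arbitrary companion forms

We can now prove the first main result.

**Theorem 4.1.** *Let $\mathcal L$ be a companion form, and let $P(\lambda)$ be a regular $n\times n$ matrix polynomial of grade $d$ with $\max_i\|A_i\|_2=1$. Then (1.4) holds for every simple, finite, nonzero eigenvalue $\lambda_0$ of $P(\lambda)$.*

*Proof.* Put $\nu=\min\{n,k\}$. We have $\|\mathcal L_j\|_2\le k$ and $\|\mathcal L_j\|_F\le k\sqrt n$. Since $|c|\ge1$ and $(k/(k-1))^{(k-1)/2}<2$, Theorem 3.3(a) gives
$$\varrho\le2(k\nu)^{(k-1)/2}S_\ell^{k-1}.$$
By (1.6), $\rho_{\mathcal L}\le2k(k\nu)^{(k-1)/2}S_\ell^k/S_d$. As a polynomial in $|\lambda_0|$, $S_\ell^k$ has degree $d$ and coefficients at most $(\ell+1)^{k-1}$. This proves the upper bound.

For the lower bound, take $\theta_i=(|\lambda_0|/\lambda_0)^i$ in Theorem 3.3(c). The entries of the coefficients of $\sum_i\theta_iC_i(\lambda)$ have modulus at most 1, so $\varrho\ge S_d/(kS_\ell)$. Corollary 2.3(c) and the inequality $r^j+r^{\ell-j}\le1+r^\ell$, valid for $r\ge0$ and $0\le j\le\ell$, give
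$$\sum_j|\lambda_0|^j\|\mathcal L_j\|_2\ge1+|\lambda_0|^\ell\ge\frac{2S_\ell}{\ell+1}.$$
Insert these estimates in (1.6), and use $\|[A_0\ \cdots\ A_d]\|_2\le\sqrt{d+1}$ and $(\ell+1)k\le2d$. $\square$

Hence, under this scaling, the condition numbers of an eigenvalue in any two companion forms, even of different grades, agree up to a factor that depends only on $d$.

Theorem 4.2 shows that sums and products of the coefficients do not change the qualitative picture. It covers, in particular, the companion forms of [5], whose blocks may carry arbitrary scalar factors.

**Theorem 4.2.** *Let $\mathcal L_P(\lambda)$ be a $k\times k$ block matrix polynomial of grade $\ell=d/k$, the blocks of whose coefficients are fixed noncommutative polynomials in $A_0,\dots,A_d$. Assume that it is an $\ell$-ification of $P(\lambda)$ for every $n$ and every regular $P(\lambda)$ of degree $d$. Then there is $\gamma\ge1$, depending only on these fixed polynomials, such that*
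$$\gamma^{-1}\le\rho_{\mathcal L}(P,\lambda_0)\le\gamma$$
*for every $n$, every regular $P(\lambda)$ with $\max_i\|A_i\|_2=1$, and every simple, finite, nonzero eigenvalue $\lambda_0$.*

*Proof.* We use Higman's linearization trick [9]. For a block column $u$ and a block row $v$,
$$\begin{bmatrix}I&u\\0&I\end{bmatrix}\begin{bmatrix}M+uv&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-v&I\end{bmatrix}=\begin{bmatrix}M&u\\-v&I\end{bmatrix}.$$
This replaces a monomial of degree at least two in the $A_i$ by two monomials of lower degree. After finitely many steps, we obtain
$$X(\mathcal L_P\oplus I)Z=\widehat{\mathcal L}_P,$$
where $\widehat{\mathcal L}$ is a template of some size $\widehat k\ge k$. The matrices $X^{\pm1}$ and $Z^{\pm1}$ are unit block triangular, and their blocks are fixed polynomials in $\lambda$ and the $A_i$.

The template $\widehat{\mathcal L}$ satisfies condition (i) of Theorem 2.2, so $\det\mathcal L_P=c^n\det P$ for all $P$. The rest of the proof uses only this identity, which also holds for the reversed rule. We may therefore assume $|\lambda_0|\le1$. Below, all implied constants depend only on the rule.

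The matrices $X^{\pm1}$ and $Z^{\pm1}$ are bounded for $|\lambda|\le1$ and $\|A_i\|_2\le1$. Comparing residues, and then using parts (a) and (c) of Theorem 3.3 with $\theta=(1,0,\dots,0)$, we get
$$\operatorname{res}_{\mathcal L_P}(\lambda_0)\asymp\operatorname{res}_{\widehat{\mathcal L}_P}(\lambda_0)\asymp\operatorname{res}_P(\lambda_0).$$
In the first factor of (1.6), the denominator is $\asymp1$ and the numerator is $\lesssim1$. It remains to show $\|\mathcal L_0\|_2\gtrsim1$.

Apply the first part of Lemma 3.1 to $\widehat{\mathcal L}$ at the point 0, and delete the $m$th block row and column of $T(0)$. What remains is block triangular, with bounded blocks and fixed diagonal blocks $g_jI_n$, so its inverse is bounded. Thus $\widehat{\mathcal L}_P(0)$ has at least $(\widehat k-1)n$ singular values $\gtrsim1$, and so does $\mathcal L_0\oplus I_{(\widehat k-k)n}$. Since $k\ge2$, at least one of them belongs to $\mathcal L_0$. $\square$

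In particular, no such rule reproduces the *coefficientwise* condition numbers of all polynomials with $\max_i\|A_i\|_2=1$. As $\delta\to0$, the small root of $\lambda^d+\lambda+\delta$ has coefficientwise condition number tending to 2, while its normwise condition number is of order $1/|\delta|$.

**Remark 4.3.** The restriction to size $d/\ell$ cannot be dropped. The Frobenius pencil of $P(\lambda)$ regarded as a polynomial of grade $d+1$ is a linearization of $P(\lambda)$. By Theorem 4.1 applied with grade $d+1$, its ratio (1.2) is at least a constant times $S_{d+1}/S_d\ge|\lambda_0|$, which is unbounded.

## 5. Ill-conditioned companion forms

In this section, we show that no polynomial bound like (1.3) holds for all companion forms. Let
$$L_p(\lambda)=\begin{bmatrix}-1&\lambda&&\\&\ddots&\ddots&\\&&-1&\lambda\end{bmatrix}\in\mathbb C[\lambda]^{p\times(p+1)},\qquad\Lambda_p(\lambda)=[\lambda^p\ \cdots\ \lambda\ \ 1]^T.$$
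Write $P(\lambda)=\sum_{j=1}^k\lambda^{(j-1)\ell}B_j(\lambda)$, where
$$B_j(\lambda)=\sum_{i=0}^{\ell-1}A_{(j-1)\ell+i}\lambda^i\quad(j<k),\qquad B_k(\lambda)=\sum_{i=0}^{\ell}A_{d-\ell+i}\lambda^i.$$
Call a $(k-1)\times(k-1)$ block matrix $Y$ *admissible* if its blocks are $0$, $\pm I_n$ or $\pm A_i$, and it is nonsingular for all $n$ and all $A_i$. Our examples have the form
$$\mathcal L^Y_P(\lambda)=\begin{bmatrix}B_k(\lambda)\ \ \cdots\ \ B_1(\lambda)\\ Y\,(L_{k-1}(\lambda^\ell)\otimes I_n)\end{bmatrix}.\tag{5.1}$$

**Lemma 5.1.** *If $Y$ is admissible, then (5.1) is a companion form. Put $h=[h_1\ \cdots\ h_{k-1}]$, where $h_1=B_k$ and $h_{j+1}=\lambda^\ell h_j+B_{k-j}$. If $\lambda_0$ is a simple finite eigenvalue of $P(\lambda)$ with unit left eigenvector $y$, then*
$$\frac{\operatorname{res}_{\mathcal L^Y_P}(\lambda_0)}{\operatorname{res}_P(\lambda_0)}\ge\|\Lambda_{k-1}(\lambda_0^\ell)\|_2\,\|y^*h(\lambda_0)Y^{-1}\|_2.$$

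*Proof.* For $Y=I$, (5.1) is a block Kronecker $\ell$-ification [7], and $\mathcal L_P^Y=(I_n\oplus Y)\mathcal L_P^I$. The blocks of its coefficients are of the required kind. Direct multiplication gives
$$\mathcal L_P^Y\,(\Lambda_{k-1}(\lambda^\ell)\otimes I_n)=e_1\otimes P,\qquad[\,I_n\ \ hY^{-1}\,]\,\mathcal L_P^Y=e_k^T\otimes P.$$
So $z=\Lambda_{k-1}(\lambda_0^\ell)\otimes x$ and $w^*=y^*[\,I_n\ \ h(\lambda_0)Y^{-1}\,]$ are eigenvectors. Differentiating the first identity gives $w^*(\mathcal L_P^Y)'(\lambda_0)z=y^*P'(\lambda_0)x$, and the bound follows. $\square$

### 5.1. A Fiedler pencil with repetition

Let $\ell=1$ and $d\ge3$, and take the admissible block Hankel matrix
$$Y=\begin{bmatrix}-A_{d-2}&\cdots&-A_1&I_n\\ \vdots&&I_n&\\ -A_1&\cdots&&\\ I_n&&&0\end{bmatrix},\tag{5.2}$$
that is, $Y_{ij}=-A_{d-i-j}$ for $i+j<d$, $Y_{ij}=I_n$ for $i+j=d$, and $Y_{ij}=0$ otherwise. In terms of the Fiedler factors
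$$M_i=I_{(d-i-1)n}\oplus\begin{bmatrix}-A_i&I_n\\I_n&0\end{bmatrix}\oplus I_{(i-1)n},$$
we have $I_n\oplus Y=M_1(M_2M_1)\cdots(M_{d-2}\cdots M_1)$. Since $\mathcal L^I$ is the first Frobenius form, $\mathcal L^Y$ is a Fiedler pencil with repetition [15].

**Proposition 5.2.** *Let $Y$ be as in (5.2) and $P(\lambda)=1+\lambda+\cdots+\lambda^d$. Every root $\lambda_0$ of $P(\lambda)$ satisfies*
$$\mathrm{norm\,cond}_P(\lambda_0)=\sqrt{d+1}\,|\lambda_0-1|\qquad\text{and}\qquad\rho_{\mathcal L^Y}(P,\lambda_0)\ge\frac{2^{d-1}-1}{3\sqrt{d+1}}.$$

*Proof.* We have $\lambda_0^{d+1}=1$ and $|P'(\lambda_0)|=(d+1)/|\lambda_0-1|$, which gives the first formula.

Here $h_j=1+\lambda+\cdots+\lambda^j$. The entries of $u=h(\lambda_0)Y^{-1}$ satisfy $u_p=h_{d-p}(\lambda_0)+\sum_{i<p}u_i$. Therefore $u_1=-\lambda_0^{-1}$ and $u_{p+1}=2u_p-\lambda_0^{-p-1}$, so that
$$u_p=-\frac{2^p-\lambda_0^{-p}}{2\lambda_0-1},\qquad|u_{d-1}|\ge\frac{2^{d-1}-1}3.$$
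Moreover, $\|\Lambda_{d-1}(\lambda_0)\|_2=\sqrt d$ and $\|\mathcal L_0\|_2+\|\mathcal L_1\|_2\ge\sqrt d+1$. The result follows from Lemma 5.1 and (1.6). $\square$

For $d=60$, every root has normwise condition number below 16 in the polynomial, and condition number above $10^{16}$ in the pencil. Yet all coefficients of $P(\lambda)$ equal 1, and all entries of the two coefficients of the pencil are $0$ or $\pm1$.

### 5.2. The worst companion forms

Let $\Gamma(k,\ell,n)$ be the supremum of $\rho_{\mathcal L}(P,\lambda_0)$ over all companion forms, all regular $n\times n$ polynomials of degree $d=k\ell$ with $\max_i\|A_i\|_2=1$, and all their simple, finite, nonzero eigenvalues. Theorem 5.3 is the second main result.

**Theorem 5.3.** *For fixed $\ell$ and $k\to\infty$, uniformly in $n\ge1$,*
$$\Gamma(k,\ell,n)=\big(k\min\{n,k\}\big)^{(1/2+o(1))k}.$$

*Proof.* Put $\nu=\min\{n,k\}$. The upper bound follows from Theorem 4.1. For the lower bound, we construct an admissible $Y$ that contains, in a Hadamard basis, a block shift of length almost $k$ with weights of norm almost $\sqrt{k\nu}$. Fix $0<\delta<1/2$ and let $k$ be large.

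*Step 1: parameters.* Let $q$ be the power of 2 with $k/(2\ln^2k)<q\le k/\ln^2k$. By the prime number theorem, the interval $[(1-\delta)(k-3)/q,\ (k-3)/q]$ contains more than $\log_2k$ primes. So it contains a prime $b$ that does not divide $q-1$. Put $p=b(q-1)$. For large $k$,
$$bq+2\le k-1,\qquad p-2\ge(1-2\delta)k,\qquad q+1<d-\ell.$$

*Step 2: the matrix $Y$.* Let $\xi$ generate the multiplicative group of the field $\mathbb F_q$. For $u\in\mathbb F_q$, let $\chi_u$ be the vector with entries $\chi_u(a)=(-1)^{\operatorname{Tr}(ua)}$, $a\in\mathbb F_q$, where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. These $q$ vectors are mutually orthogonal. Relabel the coefficients $A_2,\dots,A_{q+1}$ as $D_a$, $a\in\mathbb F_q$, and put $\widehat D(u)=\sum_a\chi_u(a)D_a$.

Let $N$ be the block matrix indexed by $\mathbb Z_b\times\mathbb F_q$ that has the block $D_{a'+\xi a}$ in each position $((i+1,a),(i,a'))$, and zeros elsewhere. In the orthonormal basis $f_{i,u}=q^{-1/2}e_i\otimes\chi_u$,
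$$N(f_{i,u}\otimes I_n)=f_{i+1,\xi u}\otimes\widehat D(u),\tag{5.3}$$
because $\sum_{a'}\chi_u(a')D_{a'+\xi a}=\chi_{\xi u}(a)\widehat D(u)$. Since $\gcd(b,q-1)=1$, the permutation $(i,u)\mapsto(i+1,\xi u)$ has exactly two cycles. One consists of the pairs with $u=0$. The other consists of the pairs $(t\bmod b,\xi^t)$, $0\le t<p$. We cut both cycles by bordering:
$$W=[\,e_0\otimes\chi_0\ \ \ e_0\otimes\chi_1\,]\otimes I_n,\qquad Y=\begin{bmatrix}I-N&W\\W^T&0\end{bmatrix}\oplus I_{(k-3-bq)n}.$$
The diagonal blocks of $N$ vanish because $b\ge2$. Hence all blocks of $Y$ are $0$, $\pm I_n$ or $-D_a$.

In the basis $f_{i,u}$, with $f_{0,0}$ and $f_{0,1}$ listed first, the bordered matrix becomes
$$\begin{bmatrix}*&*&\sqrt q\,I_{2n}\\ *&I-\widetilde N&0\\ \sqrt q\,I_{2n}&0&0\end{bmatrix}.$$
By (5.3), $\widetilde N$ is a direct sum of two block shifts, so it is nilpotent for all choices of the $D_a$. Thus $Y$ is admissible, and $(I-\widetilde N)^{-1}$ is a submatrix of $Y^{-1}$ in this basis. The block of $(I-\widetilde N)^{-1}$ that joins the two ends of the longer shift gives
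$$\|Y^{-1}\|_2\ge\|\widehat D(\xi^{p-2})\cdots\widehat D(\xi^2)\widehat D(\xi)\|_2.\tag{5.4}$$

*Step 3: the coefficients $D_a$.* Put $n'=\min\{n,q-1\}$ and $j(t)=(t\bmod(q-1))\bmod n'$. Number the standard basis of $\mathbb C^n$ from 0, and let $J_t=e_{j(t+1)}e_{j(t)}^T$. For signs $\varepsilon_0,\dots,\varepsilon_{q-2}$, define
$$D_a=\frac\tau q\sum_{t=0}^{q-2}\varepsilon_t\chi_{\xi^t}(a)J_t,\qquad\tau=\frac15\sqrt{\frac{qn'}{\ln q}}.$$
By orthogonality, $\widehat D(\xi^t)=\pm\tau J_t$ for all $t\ge0$. So (5.4) gives $\|Y^{-1}\|_2\ge\tau^{p-2}$.

We claim that the signs can be chosen so that $\|D_a\|_2\le1$ for all $a$. The sum $\sum_{t=0}^{q-3}\varepsilon_t\chi_{\xi^t}(a)J_t$ is a weighted cyclic shift on $n'$ coordinates, so its norm is the largest modulus of its weights. Each weight is a sum of at most $2q/n'$ signs. For independent uniform $\varepsilon_t$, Hoeffding's inequality shows that a given weight exceeds $\sqrt{12(q/n')\ln q}$ in modulus with probability at most $2q^{-3}$. There are at most $q^2$ weights as $a$ varies, so for some choice of signs none exceeds this value. Adding the term $t=q-2$, we obtain
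$$\|D_a\|_2\le\frac\tau q\Big(\sqrt{12(q/n')\ln q}+1\Big)\le\frac{5\tau}q\sqrt{(q/n')\ln q}=1.$$

*Step 4: the eigenvalue.* Some block row $Z$ of $Y^{-1}$ has norm at least $\tau^{p-2}/\sqrt k$. Permuting the block columns of $Y$, we may assume that it is the first. Choose a unit vector $y$ with $\|y^*Z\|_2=\|Z\|_2$, and set
$$A_0=I_n-yy^*,\qquad A_1=A_d=I_n,\qquad A_{d-\ell}=\pm I_n.$$
Set all coefficients not yet defined to zero. None of these choices affects $Y$. Since $h(0)=[A_{d-\ell}\ \ A_{d-2\ell}\ \cdots\ A_\ell]$, the two possible values of $y^*h(0)Y^{-1}$ differ by $2y^*Z$. We choose the sign for which $\|y^*h(0)Y^{-1}\|_2\ge\|Z\|_2$.

Both null spaces of $A_0$ are spanned by $y$, and $y^*A_1y=1$. So $P(\lambda)$ is regular and 0 is a simple eigenvalue. Now replace $A_0$ by $I_n-(1-\theta)yy^*$ and let $\theta\downarrow0$. The perturbed polynomial has $\max_i\|A_i\|_2=1$ and a simple nonzero eigenvalue tending to 0, with a left eigenvector tending to $y$. Lemma 5.1, (1.6) and $\|\mathcal L_0\|_2\ge1$ yield
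$$\Gamma(k,\ell,n)\ge\frac{\tau^{p-2}}{\sqrt{k(d+1)}}.$$
Finally, $n'\ge\nu(q-1)/k$, so $\tau^2\ge k\nu/(200\ln^5k)=(k\nu)^{1-o(1)}$ uniformly in $n$. Since $p-2\ge(1-2\delta)k$ and $\delta$ is arbitrary, the theorem follows. $\square$

## 6. The influence of scaling

Multiplying $P(\lambda)$ by a constant leaves its condition numbers unchanged, but it changes those of $\mathcal L_P(\lambda)$. We now determine when this freedom repairs a companion form.

Let $\Gamma_{\mathcal L}(s)$ be the supremum of $\rho_{\mathcal L}(P,\lambda_0)$ over all $n$, all regular $P(\lambda)$ of degree $d$ with $\max_i\|A_i\|_2=s$, and all their simple, finite, nonzero eigenvalues. Define
$$\alpha=\max\|\widehat K(\lambda)^\dagger\|_2,\qquad\beta=\frac1{|c|}\max\|\operatorname{adj}\widehat K(\lambda)\|_2,$$
where the maxima are taken over $\widehat K\in\{K,\operatorname{rev}K\}$ and $|\lambda|\le1$. By Corollary 2.3(b), both are finite. They involve only the $k\times k$ skeleton and the integer $c$. Theorem 6.1 is the third main result.

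**Theorem 6.1.** *Let $\mathcal L$ be a companion form.*

(a) *If $0<s\le1/(2dk\alpha)$, then $\Gamma_{\mathcal L}(s)\le3k\beta/s$.*

(b) *For every $s>0$, some scalar polynomial $p(\lambda)=t(\lambda^d\pm1)$ with $|t|=s$ has a root $\lambda_0$ with $\rho_{\mathcal L}(p,\lambda_0)\ge\max\{\alpha,\beta\}/(3d^2)$.*

*Consequently,*
$$\frac{\max\{\alpha,\beta\}}{3d^2}\le\inf_{s>0}\Gamma_{\mathcal L}(s)\le6dk^2\alpha\beta.\tag{6.1}$$

*Proof.* (a) By Corollary 2.3(a), we may assume $|\lambda_0|\le1$. Since $\alpha\ge1/\|K(0)\|_2\ge1/k$, we have $s<1$, and so $\|\mathcal L_j\|_2\le k$. In Theorem 3.3(b),
$$\|E\|_2\le(\ell+1)ks\le2ds\le\frac1{k\alpha}.$$
Hence $\varrho\le\beta(1+1/k)^{k-1}\le3\beta$. By (1.6), $\rho_{\mathcal L}\le3k\beta S_\ell/(sS_d)\le3k\beta/s$.

(b) Let $\Theta$ be the maximum of $\rho_{\mathcal L}(p,\omega)$ over all $p=t(\lambda^d-\zeta)$ with $|t|=s$ and $\zeta=\pm1$, and all roots $\omega$ of $p$. We have $\mathrm{norm\,cond}_p(\omega)=\sqrt2(d+1)/d\le3$. Since $K\neq0$ and $C_0\neq0$, we also have $\sum_j\|\mathcal L_j\|_2\ge\max\{1,s\}$. Therefore the residue $R_\omega$ of $\mathcal L_p(\lambda)^{-1}$ at $\omega$ satisfies
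$$\|R_\omega\|_2\le\frac{3\Theta}{\max\{1,s\}}.$$
The determinant $\det\mathcal L_p=cp$ has degree $k\ell$, so $\mathcal L_\ell$ is nonsingular and $\mathcal L_p(\lambda)^{-1}=\sum_\omega R_\omega/(\lambda-\omega)$.

Fix $\zeta$ and $|\lambda|\le1$, and abbreviate $K=K(\lambda)$ and $C=C_d(\lambda)-\zeta C_0(\lambda)$, so that $\mathcal L_p(\lambda)=K+tC$. Then
$$\Phi(t):=\frac{\operatorname{adj}(K+tC)}{ct}=\sum_\omega\frac{\lambda^d-\zeta}{\lambda-\omega}R_\omega.$$
Each of the $d$ scalar factors on the right is a polynomial in $\lambda$ of modulus at most $d$. So $\|\Phi(t)\|_2\le3d^2\Theta/\max\{1,s\}$ on the circle $|t|=s$. Write $\Phi(t)=\Phi_{-1}t^{-1}+\Phi_0+\cdots$. Cauchy's estimates give
$$\|\Phi_{-1}\|_2\le3d^2\Theta,\qquad\|\Phi_0\|_2\le3d^2\Theta.$$
The first inequality is the required bound on $\Phi_{-1}=\operatorname{adj}K/c$.

The constant term of $(K+tC)\Phi(t)=(\lambda^d-\zeta)I_k$ is $K\Phi_0+C\Phi_{-1}=(\lambda^d-\zeta)I_k$. Since $\Phi_{-1}K=0$, we obtain $K\Phi_0K=(\lambda^d-\zeta)K$, and hence
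$$(\lambda^d-\zeta)K^\dagger=(K^\dagger K)\,\Phi_0\,(KK^\dagger).$$
For one of the two values of $\zeta$ we have $|\lambda^d-\zeta|\ge1$, so $\|K^\dagger\|_2\le3d^2\Theta$.

The set of test polynomials is invariant under reversal, so the same bounds hold for $\operatorname{rev}K$. This proves (b). The upper bound in (6.1) is (a) with $s=1/(2dk\alpha)$. $\square$

Thus, for any family of companion forms, the following three properties are equivalent:

- a suitable scaling gives a bound polynomial in $d$ for all matrix polynomials of all sizes;
- a suitable $s$ gives such a bound for the scalar polynomials $t(\lambda^d\pm1)$ with $|t|=s$;
- $\alpha$ and $\beta$ are bounded by a polynomial in $d$.

These properties can fail. In (5.1), let $k\ge3$ and $Y=Y_0\otimes I_n$, where $Y_0$ is unit upper triangular with all entries above the diagonal equal to $-1$. Then $\alpha\ge\|Y_0^{-1}\|_2\ge2^{k-3}$, so every scaling leaves an exponential loss.

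On the other hand, it is enough for the identity blocks to follow the block Kronecker pattern, wherever the coefficients of $P(\lambda)$ are placed.

**Corollary 6.2.** *Let $\mathcal L$ be a companion form whose skeleton is, up to row and column permutations,*
$$\begin{bmatrix}0&L_\eta(\lambda^\ell)^T\\L_\epsilon(\lambda^\ell)&0\end{bmatrix},\qquad\epsilon+\eta+1=k.$$
*If $P(\lambda)$ is regular of degree $d$ and $\max_i\|A_i\|_2=1/(2dk^2)$, then $\rho_{\mathcal L}(P,\lambda_0)\le6dk^4$ for every simple, finite, nonzero eigenvalue $\lambda_0$.*

*Proof.* Let $|\lambda|\le1$. For $p\ge1$, both $L_p(\lambda^\ell)$ and its reversal contain a $p\times p$ bidiagonal submatrix whose inverse has entries of modulus at most 1. Their smallest singular values are therefore at least $1/p$, and $\alpha\le k$. Their $p+1$ maximal minors have modulus at most 1, so the product of their singular values is at most $\sqrt{p+1}$. Hence $\beta\le\sqrt{(\epsilon+1)(\eta+1)}\le k$. Now apply Theorem 6.1(a). $\square$

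Corollary 6.2 applies to the pencil of Proposition 5.2, because (5.2) is a permutation matrix when all $A_i$ vanish. Dividing $P(\lambda)$ by $2d^3$ reduces its loss from exponential to at most $6d^5$.

More generally, proper generalized Fiedler pencils are block Kronecker pencils up to block permutations [3], and the factors $M_i^{\pm1}$, $0<i<d$, are permutation matrices when $A_i=0$. So the corollary covers every companion form obtained by multiplying such a pencil by these factors. This includes the operation-free Fiedler pencils with repetition whose repeated factors do not involve $A_0$ or $A_d$.

## 7. Conclusions

When $\max_i\|A_i\|_2=1$, every companion form of size $d/\ell$ reproduces the normwise condition numbers of the simple, finite, nonzero eigenvalues up to a factor that depends only on $d$. What is special about the block Kronecker family is the moderate size of this factor. For fixed $\ell$, the worst factor is $(k\min\{n,k\})^{(1/2+o(1))k}$, and exponential factors occur for Fiedler pencils with repetition. Whether another scaling restores a polynomial bound is decided by the two quantities $\alpha$ and $\beta$. We have not determined where the optimally scaled loss lies between the two sides of (6.1), nor the lower-order terms in (1.5).
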